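# A Penalized-Equation-Based Newton Method with a Uniform Global Superlinear Rate for Absolute-Value Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

We study the equation $Ax-|x|+\lambda[x]_+^{1/\ell}=b$, $\ell\ge1$, which Li, Han, and Yang use to approximate absolute-value linear complementarity problems. Their generalized Newton iteration can cycle for every $\ell>1$. We give a safeguarded Newton method that converges from every starting point if $A-I$ is a $P$-matrix. It also converges if $A+I$ is a $P$-matrix and $\lambda$ exceeds an explicit threshold depending on the data. The method calls a barrier routine at most $n$ times, at a cost bounded in terms of $A$ alone. After $k$ Newton steps the initial error is multiplied by at most $C\,3^{-2^{k/n-1}}$, where $C$ depends only on $A$. If $A-I$ is positive definite, relative accuracy $\varepsilon$ costs $O(n^{9/2}\log(2n\kappa)+n^3\log\log(4/\varepsilon))$ operations. Here $\kappa$ is a condition number of $A-I$, and a scalar evaluation of the nonlinearity, its derivative, or its resolvent counts as one operation. The bounds do not depend on $b$, $\lambda$, $\ell$, or the starting point, and they need no nondegeneracy assumption.

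## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute-value linear complementarity problem AVLCP$(A,b)$, introduced by Noor et al. [1], asks for a vector $x$ with

$$x\le0,\qquad Ax-|x|-b\le0,\qquad (Ax-|x|-b)^Tx=0. \tag{1}$$

Since $|x|=-x$ for $x\le0$, this is a linear complementarity problem with matrix $A+I$. It has a unique solution for every $b$ exactly when $A+I$ is a $P$-matrix [2].

Following the power penalty approach of Wang and Yang [3], Li, Han, and Yang [4] approximate (1) by

$$Ax-|x|+\lambda[x]_+^{1/\ell}=b,\qquad \ell\ge1. \tag{2}$$

They assume that $x^TAx\ge\gamma\|x\|_2^2$ with $\gamma>1$ and that the off-diagonal entries of $A$ are nonpositive. They prove an approximation error $O(\lambda^{-\ell/2})$, and they solve (2) by the iteration

$$\big[A-D(x^k)+\lambda D'(x^k)\big]x^{k+1}=b+\lambda(1/\ell-1)[x^k]_+^{1/\ell}. \tag{3}$$

Here $D$ and $D'$ are diagonal generalized Jacobians of $|x|$ and $[x]_+^{1/\ell}$.

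The main conclusion of [4] is that this method converges globally and superlinearly. However, the rate theorems [4, Theorems 17, 19, 21, and 22] require at least

$$\|(A+\lambda D')^{-1}\|_2<\frac1{1+\lambda(1+\|D'\|_2)}.$$

The left side is at least $1/(\|A\|_2+\lambda\|D'\|_2)$, so this condition forces $\lambda<\|A\|_2-1$. Large penalty parameters are therefore excluded. Without such a condition, (3) can cycle even for $n=1$ (Example 1).

For $\ell>1$ the penalty is not Lipschitz continuous. This difficulty has been addressed by a nonlinear Jacobi iteration for $M$-matrices [5] and by a differentiable reformulation [6]. Semismooth Newton theory [7] can be applied to Lipschitz reformulations, but it gives fast convergence only in a neighborhood that depends on the solution. Global complexity bounds come from three other lines of work.

- Interior-point methods treat monotone nonlinear problems [8, 9] and linear problems with sufficient matrices [10]. For the latter, Ma, Végh, and Vladu [11] recently reduced the dependence on the handicap to its square root. These bounds grow like $\log(1/\varepsilon)$, as do those of scaling methods for separable convex programs [12].
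- For linear and strictly convex quadratic programs, there are exact algorithms whose operation count depends only on the matrices [13–15]. They end by solving a linear system on a correctly identified face. This corresponds to $\ell=1$ in (2).
- Bounds of order $\log\log(1/\varepsilon)$ are known for certain scalar equations [16]. They are also known for real algebraic problems, with a factor exponential in the dimension [17].

In this paper we prove global superlinear convergence for (2) with an explicit rate that is uniform in $b$, $\lambda$, $\ell$, and the starting point (Theorem 13 and Corollary 14). We assume that $A-I$ is a $P$-matrix, or that $A+I$ is a $P$-matrix and $\lambda$ is large enough. No sign pattern or symmetry is needed. Under the definiteness assumption of [4] alone, the cost is

$$O\big(n^{9/2}\log(2n\kappa)+n^3\log\log(4/\varepsilon)\big) \tag{4}$$

operations, counted as in Section 2. Apart from a term that depends only on $A$, this is the cost of a dense Newton method that converges quadratically from its first step. For $\ell>1$ we know of no earlier bound that is at once polynomial in $n$ and $\log\kappa$, doubly logarithmic in $1/\varepsilon$, and independent of $b$ and $\lambda$.

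Several ingredients are borrowed. Settling at least one variable with each approximate solve is the idea of Tardos [13]. Identifying zero components from an error bound follows [18], and our error bound is of the type in [19]. The barrier routine is a short-step method in the manner of [8, 10], and selective rank-one updating goes back to [20]. The additional difficulty for $\ell>1$ is that a variable stays nonlinear after its sign is known. We replace its tangent only when that tangent may limit the accuracy, and we show that each such replacement squares a relative error belonging to that variable.

Section 2 contains notation and two elementary lemmas. Section 3 rewrites (2) and relates it to (1). Section 4 gives the method and its analysis, and Section 5 gives examples.

## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean norm. Scalar functions act on vectors componentwise, and $[x]_+=\max\{x,0\}$. Logarithms are to base 2 unless another base is shown. Positive definite matrices need not be symmetric. From now on all constants hidden in $O(\cdot)$ are absolute.

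**Definition 1.** A matrix $B$ is a *$P$-matrix* if all its principal minors are positive. With such a matrix we associate numbers $\alpha,\beta>0$ and $\theta\ge0$ such that, for all $e\in\mathbb R^n$,

$$\max_i e_i(Be)_i\ge\alpha\|e\|^2,\qquad \|B\|\le\beta, \tag{5}$$

$$e^TBe+4\theta\sum_i[e_i(Be)_i]_+\ge0. \tag{6}$$

We put $\kappa=\beta/\alpha\ge1$.

A number $\alpha>0$ as in (5) exists exactly when $B$ is a $P$-matrix [2, 19]. The least $\theta$ in (6) is called the handicap of $B$. Since $e^TBe\ge-n\beta\|e\|^2$, inequality (6) holds with $\theta=n\kappa/4$, and we always take $\theta\le n\kappa/4$. If $e^TBe\ge\gamma_0\|e\|_2^2$ with $\gamma_0>0$, we may take $\alpha=\gamma_0/n$ and $\theta=0$.

**Definition 2.** A function $\varphi:\mathbb R\to\mathbb R$ is *admissible* if it is continuous and nondecreasing, $\varphi(0)=0$, it is continuously differentiable away from $0$, and

$$\varphi'(t)\le\max\{t/s,\,s/t\}^2\,\varphi'(s)\qquad\text{whenever } st>0. \tag{7}$$

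For admissible $\varphi$, the map $s\mapsto\beta s+\varphi(s)$ is a bijection of $\mathbb R$. Its inverse, the *resolvent* $J$, is strictly increasing and Lipschitz with constant $1/\beta$.

An *operation* is an exact arithmetic operation, a square root, a comparison, or one scalar evaluation of $\varphi$, $\varphi'$, or $J$. For the functions arising from (2), $J$ has a closed form when $\ell=1$ or $\ell=2$. In general it requires solving one monotone scalar equation.

**Lemma 3.** *Let $\varphi$ be admissible, $s\ne0$, and $|t-s|\le r|s|$ with $r\le1/4$. Then*

$$\varphi'(t)\ge\tfrac12\varphi'(s),\qquad |\varphi'(t)-\varphi'(s)|\le4r\varphi'(s), \tag{8}$$

$$|\varphi(t)-\varphi(s)-\varphi'(s)(t-s)|\le2\varphi'(s)\frac{(t-s)^2}{|s|}. \tag{9}$$

*Proof.* By (7), $(1-r)^2\varphi'(s)\le\varphi'(t)\le(1-r)^{-2}\varphi'(s)$. For $0\le r\le1/4$ we have $(1-r)^2\ge1-2r$ and $(1-r)^{-2}\le1+4r$. This gives (8), and integration gives (9). □

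**Lemma 4.** *Let $B$ satisfy (5). Suppose that $x,x',h,v\in\mathbb R^n$ and $\omega\ge0$ satisfy*

$$(x-h-x')_i\,\big(B(x-x')+v\big)_i\le\omega\qquad\text{for all } i.$$

*Then $\|x-x'\|\le(1+\kappa)\|h\|+\|v\|/\alpha+\sqrt{\omega/\alpha}$.*

*Proof.* Put $e=x-h-x'$. By (5), $\alpha\|e\|^2\le\omega+\|e\|(\beta\|h\|+\|v\|)$. Hence $\|e\|\le\kappa\|h\|+\|v\|/\alpha+\sqrt{\omega/\alpha}$, and the claim follows. □

## 3. A Reformulation of the Penalized Equation for AVLCP(A, b)

Let $B$ be a $P$-matrix and let $\varphi$ be admissible. We consider the equation

$$Bx+\varphi(x)=b \tag{10}$$

and the computable residual

$$R(x)=3\kappa\,\|x-J(\beta x+b-Bx)\|. \tag{11}$$

**Lemma 5.** *Equation (10) has a unique solution $\bar x$, and $\|\bar x\|\le\|b\|/\alpha$. For every $x$,*

$$\|x-\bar x\|\le R(x)\le9\kappa\|x-\bar x\|. \tag{12}$$

*Proof.* Let $g(x)=Bx+\varphi(x)$. By (5) and the monotonicity of $\varphi$, we have $\|g(x)-g(x')\|\ge\alpha\|x-x'\|$. So $g$ is injective and has closed range. The range is open by invariance of domain, and hence $g$ is onto. Taking $x'=0$ gives the bound on $\bar x$.

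Put $p=J(\beta x+b-Bx)$ and $h=x-p$. Then $\varphi(p)-\varphi(\bar x)=-B(x-\bar x)+\beta h$. Monotonicity gives

$$(x-h-\bar x)_i\big(B(x-\bar x)-\beta h\big)_i\le0.$$

By Lemma 4, $\|x-\bar x\|\le(1+2\kappa)\|h\|\le R(x)$.

Conversely, $\bar x=J(\beta\bar x+b-B\bar x)$, so $\|p-\bar x\|\le2\|x-\bar x\|$. Thus $\|h\|\le3\|x-\bar x\|$. □

We treat (2), with any $\ell\ge1$, under either of the following assumptions.

**(H1)** $B=A-I$ is a $P$-matrix and $\lambda>0$.

**(H2)** $B=A+I$ is a $P$-matrix and $\lambda\ge\max\{4\ell,\ 2+(1+\kappa)\|b\|\}$.

In each case $\alpha,\beta,\theta,\kappa$ refer to the matrix $B$ just named. Under (H1) we set

$$\varphi(s)=2\min\{s,0\}+\lambda[s]_+^{1/\ell}.$$

Under (H2) we set $\varphi(s)=0$ for $s\le0$ and $\varphi(s)=\lambda s^{1/\ell}-2s$ for $0\le s\le1$. For $s\ge1$ we continue $\varphi$ along its tangent at $1$.

**Lemma 6.** *In both cases $\varphi$ is admissible. Under (H1), $\bar x$ is the unique solution of (2). Under (H2), it is the unique solution of (2) whose components are all at most $1$.*

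*Proof.* On $(-\infty,0)$ the derivative $\varphi'$ is constant. On $(0,\infty)$, condition (7) holds if $\varphi'$ is nonnegative and nonincreasing and $s^2\varphi'(s)$ is nondecreasing. This is clear under (H1), and in that case (10) is the same equation as (2).

Assume (H2). For $0<s\le1$, the derivative $\varphi'(s)=(\lambda/\ell)s^{1/\ell-1}-2$ is nonincreasing and at least $2$. Moreover,

$$(s^2\varphi'(s))'=(\lambda/\ell)(1+1/\ell)s^{1/\ell}-4s\ge0.$$

For $s\ge1$ the derivative is constant, so $\varphi$ is admissible.

Equations (2) and (10) agree at vectors whose components are at most $1$. Finally,

$$\|\varphi(\bar x)\|=\|b-B\bar x\|\le(1+\kappa)\|b\|\le\lambda-2=\varphi(1).$$

Since $\varphi$ is strictly increasing on $[0,\infty)$, every $\bar x_i$ is at most $1$. □

We write $x_\lambda=\bar x$ for this solution. The next estimate links it to (1). Estimates of this kind are familiar for Lipschitz, strongly monotone maps (see [21]), and we include the proof for completeness.

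**Lemma 7.** *Under (H1) or (H2), problem (1) has a unique solution $x^*$, and*

$$\|x_\lambda-x^*\|\le(1+\kappa)\Big(\frac{C_A\|b\|}{\lambda}\Big)^{\ell},\qquad C_A=1+\frac{\|A\|+1}{\alpha}. \tag{13}$$

*Proof.* We have $A+I=B+c_0I$, with $c_0=2$ under (H1) and $c_0=0$ under (H2). This is a $P$-matrix, so $x^*$ exists and is unique.

Put $y^*=b-(A+I)x^*\ge0$, $h=[x_\lambda]_+$, and $u=x_\lambda-h\le0$. Then

$$B(x_\lambda-x^*)=c_0(x^*-u)+y^*-\varphi(h).$$

Since $x_i^*y_i^*=0$ and $u_i\varphi(h_i)=0$,

$$(u-x^*)_i\big(B(x_\lambda-x^*)\big)_i=-c_0(u_i-x_i^*)^2+u_iy_i^*+x_i^*\varphi(h_i)\le0.$$

Lemma 4 gives $\|x_\lambda-x^*\|\le(1+\kappa)\|h\|$. By (2) and Lemma 5, $\lambda\|h\|^{1/\ell}\le C_A\|b\|$. □

Assumption (H1) is close to necessary for unique solvability of (2) with arbitrary $b$. The argument is the classical one for diagonal nonlinearities [22].

**Lemma 8.** *Let $\ell>1$ and $\lambda>0$. If $A-I$ has a negative principal minor, then (2) has more than one solution for some $b$.*

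*Proof.* Consider $\det(A-I+\operatorname{diag}(d))$ for $d>0$. It is positive when all $d_i$ are equal and large. It is negative when $d_i$ is small on the index set of the negative minor and large elsewhere. By continuity, $(A-I+\operatorname{diag}(d))e=0$ for some $d>0$ and $e\ne0$.

Scale $e$ so that $\lambda|e_i|^{1/\ell-1}\ge d_i$ whenever $e_i\ne0$. As $s$ runs from $0$ to $\infty$, the secant slope of $t\mapsto\lambda t^{1/\ell}$ over $[s,s+|e_i|]$ falls continuously from $\lambda|e_i|^{1/\ell-1}$ to $0$. It therefore takes the value $d_i$. This gives $x,x'\ge0$ with $x-x'=e$ at which the left side of (2) has the same value. □

## 4. A Safeguarded Generalized Newton Method and Its Convergence

The method keeps an iterate $x$, an upper bound $E$ on its error, and a set $Z$ of indices whose signs are not yet known. For each $i\notin Z$ it keeps a tangent point $\xi_i\ne0$ and a bound $r_i$ on $|\xi_i-\bar x_i|$. The Newton point $\hat x$ is defined by

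$$\begin{aligned}
\hat x_i&=0, && i\in Z,\\
(B\hat x)_i+\varphi(\xi_i)+\varphi'(\xi_i)(\hat x_i-\xi_i)&=b_i, && i\notin Z.
\end{aligned} \tag{14}$$

This system is nonsingular. Indeed, a solution $e$ of the homogeneous system has $e_i(Be)_i\le0$ for all $i$, so $e=0$ by (5). Under (H1), with $Z=\emptyset$ and $\xi=x^k$, system (14) is exactly (3).

**Algorithm 9** (safeguarded generalized Newton algorithm).

*Step 1.* Take $x^0\in\mathbb R^n$, $\varepsilon\in[0,1)$, and constants $\alpha,\beta,\theta$ as in Definition 1. Put $T=100n\kappa^2$. Let $x$ be whichever of $x^0$ and $0$ has the smaller residual. Set $E:=E_0:=R(x)$ and $Z:=\{1,\dots,n\}$.

*Step 2.* If $E\le\varepsilon E_0/(9\kappa)$, stop. Otherwise call an index $i$

- *new* if $i\in Z$ and $|x_i|\ge4TE$;
- *stale* if $i\notin Z$ and $Tr_i^2/|\xi_i|>E$.

If no index is new or stale, go to Step 5.

*Step 3.* Remove the new indices from $Z$. *Refresh* each new or stale index by setting $\xi_i:=x_i$ and $r_i:=E$.

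*Step 4* (Newton step). Solve (14). If $R(\hat x)\le E/2$, accept the step and set $x:=\hat x$ and $E:=R(\hat x)$. In either case go to Step 2.

*Step 5* (safeguard). Apply the barrier routine of Lemma 11 with $\sigma=1/(5T^2)$. Replace $x$ by its output, set $E:=\sigma E$, and go to Step 2.

We call this the *basic variant*. In the *full variant*, Step 3 refreshes every index outside $Z$.

### 4.1. Estimates for the Newton Step and the Barrier Routine

We measure the quality of the linear model (14) by

$$m=\max\Big\{\max_{i\in Z}|\bar x_i|,\ \max_{i\notin Z}\frac{r_i^2}{|\xi_i|}\Big\}, \tag{15}$$

where a maximum over the empty set is $0$.

**Lemma 10.** *Suppose that $|\xi_i-\bar x_i|\le r_i\le|\xi_i|/4$ for all $i\notin Z$. Then $\|\hat x-\bar x\|\le4\kappa m$ and $R(\hat x)\le36\kappa^2m$.*

*Proof.* For $i\in Z$ put $h_i=\bar x_i$. For $i\notin Z$, inequality (9) provides $h_i$ with $|h_i|\le2r_i^2/|\xi_i|$ and

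$$\varphi(\bar x_i)=\varphi(\xi_i)+\varphi'(\xi_i)(\bar x_i-h_i-\xi_i).$$

If $\varphi'(\xi_i)=0$, we take $h_i=0$. Thus $\|h\|\le2m$.

For $i\in Z$ we have $(\bar x-h-\hat x)_i=0$. For $i\notin Z$, subtracting (14) from (10) gives

$$\big(B(\bar x-\hat x)\big)_i=-\varphi'(\xi_i)(\bar x-h-\hat x)_i.$$

Lemma 4 now gives $\|\hat x-\bar x\|\le(1+\kappa)\|h\|\le4\kappa m$. The bound on $R(\hat x)$ follows from (12). □

The size of $\varphi'$ does not enter this estimate, which is why $\lambda$ and $\ell$ are absent from it. The safeguard must have the same property, so we confine it to an interval on which $\varphi$ varies little.

**Lemma 11.** *Let $E>0$, $\|x-\bar x\|\le E$, and $0<\sigma<1$. A point $x'$ with $\|x'-\bar x\|\le\sigma E$ can be computed in*

$$O\big((1+\theta)\sqrt n\,\log(2n\kappa/\sigma)\big)$$

*steps. Each step solves one linear system of order at most $2n$ and uses $O(n^3)$ operations.*

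*Proof.* **Localization.** Put $w=\beta x+b-Bx$ and

$$L_i=J(w_i-2\beta E),\qquad U_i=J(w_i+2\beta E).$$

Since $\|w-\beta\bar x-\varphi(\bar x)\|\le2\beta E$, we have $\bar x_i\in[L_i,U_i]$. Also $\beta(U_i-L_i)+\varphi(U_i)-\varphi(L_i)=4\beta E$, so

$$0<U_i-L_i\le4E,\qquad \varphi(U_i)-\varphi(L_i)\le4\beta E. \tag{16}$$

If $L_i<0<U_i$, cut $[L_i,U_i]$ at $0$ into two pieces. Otherwise keep it as one piece. Denote all the pieces by $[a_j,c_j]$, $j=1,\dots,\nu$, where $\nu\le2n$. Let $i(j)$ be the coordinate to which piece $j$ belongs.

Define $S\in\mathbb R^{n\times\nu}$ by $(Sz)_i=\sum_{j:\,i(j)=i}z_j$, and put $N=S^TBS$. For $\Delta\in\mathbb R^\nu$ and $e=S\Delta$, the numbers $\Delta_j(N\Delta)_j$ with $i(j)=i$ add up to $e_i(Be)_i$. Splitting a number into summands cannot decrease the sum of the positive parts. Hence $N$ also satisfies (6).

For $\mu>0$ and $z_j\in(a_j,c_j)$, define

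$$q_j(s)=\frac1{c_j-s}-\frac1{s-a_j},\qquad f_j=\varphi+\mu q_j,\qquad d_j=f_j'(z_j),$$

$$G_j=(BSz-b)_{i(j)}+f_j(z_j),\qquad \delta(z,\mu)=\Big(\sum_j\frac{G_j^2}{\mu d_j}\Big)^{1/2}.$$

Let $\tau_j=\min\{z_j-a_j,\,c_j-z_j\}$. Then $d_j\ge\mu/\tau_j^2$, and so

$$\mu|q_j(z_j)|\le\mu/\tau_j\le\sqrt{\mu d_j}. \tag{17}$$

No piece contains $0$ in its interior, so $|z_j|\ge\tau_j$. If $|t-z_j|\le r\tau_j$ with $r\le1/4$, each of the two terms of $q_j'$ changes by a factor between $(1-r)^2$ and $(1-r)^{-2}$. As in Lemma 3, we obtain

$$f_j'(t)\ge d_j/2,\qquad |f_j'(t)-d_j|\le4rd_j. \tag{18}$$

**One centering step.** Put $H=1+2\theta$ and suppose that $\delta=\delta(z,\mu)\le1/(10H)$. A centering step replaces $z$ by $z+\Delta$, where

$$(N+\operatorname{diag}(d))\Delta=-G.$$

Put $u_j=\sqrt{d_j/\mu}\,\Delta_j$ and $v_j=(N\Delta)_j/\sqrt{\mu d_j}$. Then $\|u+v\|_2=\delta$ and $u_jv_j\le(u_j+v_j)^2/4$. By (6) for $N$, we have $u^Tv\ge-\theta\delta^2$. Therefore

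$$\|u\|_2^2\le\delta^2-2u^Tv\le H\delta^2.$$

The same estimate with right side $G=0$ shows that the linear system is nonsingular.

By (17), $|\Delta_j|/\tau_j\le|u_j|\le1/10$, so $z+\Delta$ stays inside the pieces. The new value of $G_j$ is $f_j(z_j+\Delta_j)-f_j(z_j)-d_j\Delta_j$. By (18) and (17), its absolute value is at most

$$2d_j\Delta_j^2/\tau_j=2u_j^2\mu/\tau_j\le2u_j^2\sqrt{\mu d_j}.$$

The new value of $d_j$ is at least half the old one. Consequently

$$\delta(z+\Delta,\mu)\le2\sqrt2\,\|u\|_2^2\le3H\delta^2. \tag{19}$$

**Following the path.** Put $\delta_0=1/(30H)$ and $\eta=\delta_0/\sqrt\nu$. Start at the midpoints of the pieces, with

$$\mu=16\sqrt\nu\,\beta E^2/\delta_0.$$

There $q_j(z_j)=0$ and $\tau_j\le2E$. For $i=i(j)$, the numbers $(Sz)_i$, $z_j$, and $\bar x_i$ all lie in $[L_i,U_i]$. Thus (16) gives

$$|G_j|=\big|(B(Sz-\bar x))_i+\varphi(z_j)-\varphi(\bar x_i)\big|\le8\beta E.$$

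By (17), $\delta(z,\mu)\le16\sqrt\nu\,\beta E^2/\mu=\delta_0$.

Now replace $\mu$ by $(1-\eta)\mu$. By (17), $G_j$ changes by at most $\eta\sqrt{\mu d_j}$. The quantity $\sqrt{\mu d_j}$ is multiplied by at least $1-\eta$. So the new value of $\delta$ is at most

$$\frac{\delta_0+\eta\sqrt\nu}{1-\eta}\le3\delta_0=\frac1{10H}.$$

By (19), one centering step restores $\delta\le27H\delta_0^2\le\delta_0$. Repeat this until $\mu\le\alpha\sigma^2E^2/8$. The number of repetitions is at most

$$\Big\lceil30H\sqrt\nu\,\ln\big(3840H\sqrt\nu\,\kappa/\sigma^2\big)\Big\rceil.$$

Then take $\lceil\log_{10}(\kappa/\sigma)\rceil$ more centering steps with $\mu$ fixed. Each divides $\delta$ by at least $10$, so finally $\delta\le\sigma/(16\kappa)$. Return $x'=Sz$. Since $\theta\le n\kappa/4$, the number of steps is as stated.

**The final error.** By (17), $|G_j|\le\delta\sqrt{\mu d_j}\le\delta d_j\tau_j$. By (18) and the intermediate value theorem, there is $\tilde z_j$ with

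$$|\tilde z_j-z_j|\le2\delta\tau_j,\qquad f_j(\tilde z_j)=f_j(z_j)-G_j.$$

For $i=i(j)$ this means

$$\big(B(x'-\bar x)\big)_i=\varphi(\bar x_i)-\varphi(\tilde z_j)-\mu q_j(\tilde z_j). \tag{20}$$

Let $\bar z_j$ be the projection of $\bar x_i$ onto $[a_j,c_j]$. Then $S\bar z=\bar x$. Since $\bar z_j$ lies between $\tilde z_j$ and $\bar x_i$,

$$(\tilde z_j-\bar z_j)\big(\varphi(\bar x_i)-\varphi(\tilde z_j)\big)\le0.$$

Moreover,

$$-(\tilde z_j-\bar z_j)q_j(\tilde z_j)=\frac{\bar z_j-\tilde z_j}{c_j-\tilde z_j}+\frac{\tilde z_j-\bar z_j}{\tilde z_j-a_j}\le1,$$

because one fraction is nonpositive and the other is at most $1$.

Multiply (20) by $\tilde z_j-\bar z_j$ and sum over the pieces of coordinate $i$. With $h=S(z-\tilde z)$, we get

$$(x'-h-\bar x)_i\big(B(x'-\bar x)\big)_i\le2\mu.$$

By (16), $\|h\|\le4\delta E$. Lemma 4 gives

$$\|x'-\bar x\|\le8\kappa\delta E+\sqrt{2\mu/\alpha}\le\sigma E.\qquad\square$$

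### 4.2. Convergence of the Safeguarded Generalized Newton Method

For $i\notin Z$, let $E^{(i)}$ be the value of $E$ at the moment when $i$ left $Z$.

**Lemma 12.** *In both variants $E$ never increases, and the following statements hold at every visit to Step 2.*

(a) *$\|x-\bar x\|\le E$.*

(b) *For $i\notin Z$, we have $\min\{|x_i|,|\xi_i|\}\ge3TE^{(i)}$ and $|\xi_i-\bar x_i|\le r_i\le E^{(i)}$.*

(c) *$E\le72\kappa^2m$.*

*Proof.* Steps 4 and 5 cannot increase $E$. Statement (a) follows from (12) and Lemma 11.

When $i$ leaves $Z$, (a) gives $|\bar x_i|\ge(4T-1)E^{(i)}$. From then on every iterate satisfies

$$|x_i|\ge(4T-2)E^{(i)}\ge3TE^{(i)}.$$

The pair $(\xi_i,r_i)$ is a value of $(x_i,E)$ from this period. This proves (b), and it shows that Lemma 10 applies in every Newton step.

Initially $m=\|\bar x\|$ and $E\le R(0)\le9\kappa m$. The number $m$ changes only in Step 3, which is always followed by Step 4. Whether or not that step is accepted, it ends with $E\le2R(\hat x)\le72\kappa^2m$. This proves (c). □

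We can now state the main result. Put

$$D_0=\min\{\|x^0-\bar x\|,\ \|\bar x\|\}.$$

**Theorem 13.** *Let $B$ be a $P$-matrix with constants as in Definition 1, and let $\varphi$ be admissible. For all $b,x^0\in\mathbb R^n$, Algorithm 9 has the following properties.*

(i) *In both variants Step 5 is executed at most $n$ times. Each execution solves $O((1+\theta)\sqrt n\log(2n\kappa))$ linear systems.*

(ii) *In both variants, after $k$ Newton steps, accepted or not,*

$$\|x-\bar x\|\le27\kappa\;3^{-2^{k/n-1}}D_0. \tag{21}$$

(iii) *If $\varepsilon>0$, both variants stop with $\|x-\bar x\|\le\varepsilon D_0$ after at most*

$$n\big(1+\log\log(18\kappa/\varepsilon)\big) \tag{22}$$

*Newton steps. The total number of linear systems, including those of Step 5, is also $O((1+\theta)\sqrt n\log(2n\kappa/\varepsilon))$.*

(iv) *If $\varepsilon>0$, the number of operations used by the basic variant is*

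$$O\big((1+\theta)n^{9/2}\log(2n\kappa)+n^3\log\log(4/\varepsilon)\big). \tag{23}$$

(v) *If $\varepsilon=0$, the full variant either stops at $\bar x$ or converges to $\bar x$ Q-quadratically.*

*Proof.* (i) Suppose that Step 5 is entered. Then $E>0$, and Lemma 12(c) gives $m>E/T$. No index is stale, so $r_i^2/|\xi_i|\le E/T$ for all $i\notin Z$. By (15), some $i\in Z$ satisfies $|\bar x_i|>E/T$.

Step 5 produces $x'$ and $E'=E/(5T^2)$ with

$$|x_i'|\ge|\bar x_i|-E'>(5T-1)E'\ge4TE'.$$

At the next visit to Step 2, either the algorithm stops or $i$ is new and leaves $Z$. No index returns to $Z$, so Step 5 is executed at most $n$ times. Its cost is given by Lemma 11.

(ii) Fix an index $i$ that leaves $Z$. Put $t_0=1/3$. For $j\ge1$, let $t_j$ be the value of $E/(3E^{(i)})$ when $i$ is found stale for the $j$th time.

The index is refreshed whenever it is new or stale, and additional refreshes cannot increase $r_i$. So when it is found stale for the $j$th time, $r_i\le3E^{(i)}t_{j-1}$. Lemma 12(b) then gives

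$$E<\frac{Tr_i^2}{|\xi_i|}\le\frac{r_i^2}{3E^{(i)}}\le3E^{(i)}t_{j-1}^2.$$

Hence $t_j\le t_{j-1}^2$, and from that moment on

$$E\le3^{\,1-2^j}E^{(i)}\le3^{\,1-2^j}E_0. \tag{24}$$

This also holds for $j=0$.

Call it an *event* when an index is found new or stale. Every Newton step is triggered by at least one event. After $k\ge1$ Newton steps, some index has therefore had at least $k/n$ events. It was new only once, so (24) holds with some $j\ge k/n-1$. By (12), $E_0\le9\kappa D_0$, and (21) follows. For $k=0$, (21) follows from $E\le E_0$.

(iii) Events occur only while $E>\varepsilon E_0/(9\kappa)$. If an index is stale for the $j$th time, then (24) gives $2^{1-2^j}>\varepsilon/(9\kappa)$. Thus $j<\log\log(18\kappa/\varepsilon)$.

So (22) bounds the total number of events, and with it the number of Newton steps. Together with (i), this shows that the algorithm stops. At that point

$$\|x-\bar x\|\le\varepsilon E_0/(9\kappa)\le\varepsilon D_0.$$

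For the second bound, note that Step 5 divides $E$ by $5T^2$. It is therefore executed at most $1+\log(9\kappa/\varepsilon)/\log(5T^2)$ times, and each execution solves $O((1+\theta)\sqrt n\log T)$ systems. There are at most $1+\log(9\kappa/\varepsilon)$ accepted Newton steps.

After a rejected Newton step, $x$ and $E$ are unchanged. Every index just refreshed has $Tr_i^2/|\xi_i|\le E/3$ by Lemma 12(b). So no index is new or stale, and Step 5 follows. Hence there are no more rejected steps than executions of Step 5. Adding these counts proves the claim.

(iv) By (i), Step 5 uses $O((1+\theta)n^{9/2}\log(2n\kappa))$ operations in total.

For the Newton steps we maintain the inverse of the $n\times n$ matrix of (14), which is initially the identity. In the basic variant each event changes at most one row, and nothing else changes the matrix. Process the events one at a time. Every intermediate matrix is again of the form (14) and hence nonsingular. The Sherman–Morrison formula therefore updates the inverse in $O(n^2)$ operations per event.

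Computing $\hat x$ and $R(\hat x)$ also takes $O(n^2)$ operations. Since (22) bounds both the events and the Newton steps, all of this costs $O(n^3\log\log(18\kappa/\varepsilon))$ operations. Finally,

$$\log\log(18\kappa/\varepsilon)\le\log\log(9\kappa/2)+\log\log(4/\varepsilon),$$

which gives (23).

(v) If the algorithm stops, then $E=0$ and $x=\bar x$. Otherwise, by (i) and (ii), it eventually performs only Newton steps, and $E\to0$. Every index with $\bar x_i\ne0$ then becomes new at some time, and no other index can. So eventually $Z=\{i:\bar x_i=0\}$.

In the full variant $\xi_i=x_i$ for $i\notin Z$. We may therefore apply Lemma 10 with $\|x-\bar x\|$ in place of $r_i$. By Lemma 12(b), the numbers $|\xi_i|$ are bounded away from zero. Thus

$$\|\hat x-\bar x\|\le C\|x-\bar x\|^2$$

with $C$ independent of the step. By (12), $R(\hat x)\le9\kappa CE^2\le E/2$ once $E$ is small. All later steps are accepted, and the convergence is Q-quadratic. □

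The constant in (v) may depend on the solution. The bounds in (i)–(iv) do not.

**Corollary 14.** *Let $\ell\ge1$ and assume (H1) or (H2). Then Theorem 13 holds for the solution $x_\lambda$ of (2) described in Lemma 6. For $\varepsilon>0$, the output satisfies*

$$\|x-x^*\|\le\frac{\varepsilon\|b\|}{\alpha}+(1+\kappa)\Big(\frac{C_A\|b\|}{\lambda}\Big)^\ell.$$

*In particular, the basic variant has the cost (4) in each of the following cases.*

(a) *$x^TAx\ge\gamma\|x\|_2^2$ for all $x$, with $\gamma>1$, and $\lambda>0$ is arbitrary. Here $\kappa=n\|A-I\|/(\gamma-1)$.*

(b) *$A$ is positive semidefinite and $\lambda$ satisfies the bound in (H2). Here $\kappa=n\|A+I\|$.*

*Proof.* Combine Lemmas 5–7 with Theorem 13. In both special cases $B$ is positive definite, so we may take $\theta=0$. We take $\alpha=(\gamma-1)/n$ in (a) and $\alpha=1/n$ in (b). □

Since the cost bound does not depend on $\lambda$, the final penalty parameter can be used from the start. The outer loop over $\lambda$ in [4] is not needed.

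**Remark 15.** For $\ell=1$, the function $\varphi$ is linear on each half-line, so the tangents in (14) are exact. Lemmas 10 and 12 then hold with $m=\max_{i\in Z}|\bar x_i|$, and the test for stale indices can be omitted. With $\varepsilon=0$, the algorithm finds $x_\lambda$ exactly after at most $n$ Newton steps and $n$ safeguard calls. This special case is a scheme of the type in [13, 14]. We claim no improvement of the dependence on the handicap obtained in [11] for linear problems.

## 5. Examples

The following examples are exact calculations that illustrate the assumptions. We report no floating-point experiments.

**Example 1.** Let $n=1$, $A=a>1$, $b>0$, and $\ell>1$. The matrix satisfies the definiteness and sign assumptions of [4], and its singular value exceeds $1$. Iteration (3) maps every negative number to $s=b/(a+1)$. It maps $s$ to

$$\frac{b-\lambda(1-1/\ell)s^{1/\ell}}{a-1+(\lambda/\ell)s^{1/\ell-1}}.$$

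This is negative whenever

$$b^{1-1/\ell}<\lambda(1-1/\ell)(a+1)^{-1/\ell}.$$

In that case (3) enters a cycle of length two from every negative starting point. For $a=2$, $\ell=2$, $\lambda=10$, and $b=3$, the cycle is $1,\,-1/3,\,1,\dots$.

Since $0<x_\lambda<(b/\lambda)^\ell$, some starting points that lead to the cycle lie within distance $(b/\lambda)^\ell$ of the solution. So (3) has to be modified to obtain global convergence, or even a radius of convergence independent of $\lambda$. Corollary 14(a) applies to all these problems.

**Example 2.** Let

$$A=\begin{pmatrix}2&10\\0&2\end{pmatrix}.$$

This matrix is not positive definite and has a positive off-diagonal entry. Its smaller singular value is below $1$, since $\det A=4$ and $\|A\|_2>10$. Nevertheless, $A-I$ is a $P$-matrix. Corollary 14 applies for every $b$, every $\lambda>0$, and every $\ell\ge1$.

**Example 3.** Let

$$A=\begin{pmatrix}1/2&1\\-1&1/2\end{pmatrix}.$$

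This matrix is positive definite, and both singular values equal $\sqrt5/2>1$. However, $A-I$ has a negative diagonal entry. By Lemma 8, for every $\ell>1$ and $\lambda>0$ there is a vector $b$ for which (2) has several solutions. Positive definiteness and singular values above $1$ therefore do not make (2) uniquely solvable. For fixed $b$ and large $\lambda$, Corollary 14(b) still computes a solution of (2) that satisfies (13).

## 6. Conclusion

We have given a safeguarded Newton method for the penalized equation (2). It applies for every $\lambda>0$ when $A-I$ is a $P$-matrix, and for sufficiently large $\lambda$ when $A+I$ is a $P$-matrix. Its superlinear error bound holds from any starting point and is independent of $b$, $\lambda$, and $\ell$. When the relevant matrix is positive definite, the operation count is polynomial in $n$ and $\log\kappa$ and doubly logarithmic in $1/\varepsilon$.

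Theorem 13 also covers the minimization of a strictly convex quadratic function plus $\lambda\sum_i|x_i|^p$ for $1<p\le4$, because $\operatorname{sign}(s)|s|^{p-1}$ is admissible.

The analysis assumes exact arithmetic and known constants $\alpha,\beta,\theta$. For general $P$-matrices the cost of the safeguard grows linearly with the handicap bound, so the result does not give a polynomial-time algorithm for that class.
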